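# Exact Stability in Many-to-One Matching Markets in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A many-to-one market often has a huge number $N$ of agents and a small number $K$ of arms. Deferred acceptance can leave such a market unstable for $\Omega(N)$ rounds, even with three arms and known preferences. We show that this delay is avoidable without a platform or any public signal. Anonymous agents who see only their own acceptances and rejections can find the exact agent-optimal stable matching in $\mathrm{poly}(\rho,\log N)$ rounds, for arbitrary preferences on both sides. Here $\rho=\max\{K,N/c_{\min}\}$, where $c_{\min}$ is the smallest capacity, so $\rho=K$ when capacities are equal. With bandit feedback and a known reward gap $\Delta$, the expected number of unstable rounds up to time $T$ is $O(\rho\log(NT)/\Delta^2)+\mathrm{poly}(\rho,\log N)\log T$. Lower bounds show that none of these parameters can be dropped, and that no bound of this form holds when the gap is unknown.

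## KEYWORDS

stable matching, large capacities, decentralized learning, round complexity

## 1 INTRODUCTION

On a platform for short-term work, a few companies may hire from a very large pool of workers. Each worker tries one company at a time and finds out whether she is hired and how much she likes the job. She sees little of what happens to anyone else. How long must such a market run before it is stable?

Wang, Guo, Yin and Li [18] formulated this as a bandit problem with $N$ agents and $K$ arms of given capacities. Their decentralized analysis bounds the expected number of unstable rounds, and the bound is exponential in a power of $N$. They point out that $K$ may be very small, and they ask how the guarantee depends on the capacities.

The obvious remedy is to explore first and then run deferred acceptance (DA) [9]. This keeps each agent's regret small, since during DA she is rejected fewer than $K$ times and otherwise holds an arm at least as good as her final one. However, it does not make the market stable quickly. One chain of rejections can pass through almost every agent, one per round, and leave a constant fraction of the agents misplaced for $\Omega(N)$ rounds (Theorem 6.1). Nor can the agents quickly pool their preference lists. All acceptances in a round are determined by one cutoff per arm, so a round conveys only $O(K\log N)$ bits.

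We prove that exact stability can nevertheless be reached exponentially faster than by DA. Our main results are Theorem 5.1, for known preferences, and Theorem 5.2, for bandit feedback. They rest on two ideas.

First, stability is a $K$-dimensional overbooking problem: each arm must make exactly as many extra offers as will be declined. One more offer causes at most one more decline. This lets us apply fixed-point algorithms for $\ell_1$-contractions.

Second, the agents must run that search through collisions alone. Information cannot always travel between them, since an agent ranked highly by every arm is never rejected. We bracket the stable matching from above and below, and show that the agents still undecided form an almost balanced flow between the arms. Agents on the cycles of this flow can signal to one another quickly. The other undecided agents are few enough for ordinary proposals to handle.

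## 2 RELATED WORK

**Centralized.** We use the fixed-point description of stability due to Adachi [1] and the cutoff viewpoint of Azevedo and Leshno [2]. Westkamp [19] shows that moderate cutoff adjustments never increase the total imbalance between supply and demand, which is closely related to the nonexpansiveness used here. Haslebacher, Lill, Schnider and Weber [12] find fixed points of $\ell_1$-contractions with few queries, and Fan and Kim [7] do so in polynomial time. Our passage from an integer map to a contraction, by interpolation and discounting, follows Haslebacher's treatment of ARRIVAL [11].

**Decentralized.** Roth and Xing [16] identified the serial final phase of DA as a bottleneck in real markets. Fast distributed algorithms are known for *almost* stable matchings [5, 8, 15], and our last counting step resembles their analyses of truncated DA. Exact stability in one-to-one markets requires quadratic communication [10].

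For many-to-one bandits, Kong and Li [13] improve on [18] with agent-optimal regret $O(K\log T/\Delta^2)$ when $N\le Kc_{\min}$. Their algorithm does not need $\Delta$. It observes the whole matching, spends $N$ rounds assigning indices, and ends with DA. The number of unstable or mismatched rounds is studied for one-to-one markets by Basu [3] and by Chen, Gao and Zhang [6]. Signalling by deliberate collisions appears in [4] and, for matching markets, in [20]. We know of no earlier algorithm that reaches exact stability from individual feedback in $o(N)$ rounds for general preferences, even with three arms.

## 3 PROBLEM SETTING

### 3.1 Preliminaries

There are $N$ agents and $K\ge2$ arms, with strict and complete rankings on both sides. Arm $j$ has capacity $c_j$, where $1\le c_j\le N\le\sum_k c_k$. Being unmatched is written $\bot$ and is every agent's worst outcome. A matching is *stable* if no agent prefers an arm that has a vacancy or holds someone it ranks below her. The agent-optimal stable matching $\bar m$ matches every agent. Put
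$$\rho=\max\{K,\,N/c_{\min}\},\qquad L=\lceil\log_2(2NK)\rceil .$$

A *profile* $b$ assigns each agent an arm or $\bot$, ignoring capacities. Write $b\succeq b'$ if every agent weakly prefers $b$. Let $P_j(b)$ be the set of agents $v$ who weakly prefer $j$ to $b(v)$. Agent $v$ is *eligible* at $j$ under $b$ if fewer than $c_j$ agents of $P_j(b)$ outrank her at $j$. The sets $P_j$ shrink as the profile improves, so
$$b\succeq b'\ \text{ and $v$ is eligible at $j$ under } b'\quad\Longrightarrow\quad \text{$v$ is eligible at $j$ under } b. \tag{1}$$

Let $\Phi(b)$ assign each agent her favorite arm among those where she is eligible, or $\bot$ if there is none. By (1), $\Phi$ is monotone. Its fixed points are the stable matchings. Indeed, both conditions say that each arm $j$ is assigned exactly the best $q_j(b):=\min\{c_j,|P_j(b)|\}$ agents of $P_j(b)$.

For a set $W$ of agents, let $\mathrm{Sol}_W(b)$ be the best profile $b'$ that equals $b$ outside $W$ and satisfies $\Phi(b')=b'$ on $W$. By Tarski's theorem it exists, and it dominates every $b'$ that equals $b$ outside $W$ and satisfies $\Phi(b')\succeq b'$ on $W$. When $W$ contains everyone, it is $\bar m$.

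A *move* sends an agent who is ineligible at her current arm to the next entry of her list. A profile is *upper* if it is reached by moves from the profile of first choices. A profile is *lower* if every agent assigned an arm is eligible there.

**Lemma 3.1.** *Let $u$ be upper and $\ell$ be lower. Then $u\succeq\bar m\succeq\ell$. For every $W$, the profile $\mathrm{Sol}_W(u)$ is upper and $\preceq u$. The profiles $\mathrm{Sol}_W(\ell)$ and $\Phi(\ell)$ are lower and $\succeq\ell$.*

*Proof.* We have $\Phi(\ell)\succeq\ell$, so Tarski's theorem gives $\bar m\succeq\ell$ and $\mathrm{Sol}_W(\ell)\succeq\ell$. By (1), $\Phi(\ell)$ and $\mathrm{Sol}_W(\ell)$ are lower.

Suppose $\Phi(b)=b$ on $W$. A move by a member of $W$ preserves the property of being $\succeq b$. This is because, by (1), the mover is also ineligible under $b$ at the arm she leaves, so $b$ does not assign her that arm. Taking $b=\bar m$ gives $u\succeq\bar m$.

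Now take $b=\mathrm{Sol}_W(u)$. Follow the moves leading to $u$, and continue with moves by members of $W$ until none is possible. Agents outside $W$ never pass their entries in $b$, so the final profile $u'$ satisfies $u'\succeq b$. By (1), agents remain ineligible at arms they have left. Hence $\Phi(u')=u'$ on $W$, and so $u'=b$. □

A *rejection* of $u$ is a pair $(v,u(v))$ with $v$ ineligible at $u(v)$ under $u$. An *open offer* of $\ell$ is a pair $(v,j)$ such that $v$ strictly prefers $j$ to $\ell(v)$ and is eligible at $j$ under $\ell$. Let $E_j^+$ and $E_j^-$ count the rejections and open offers at arm $j$. Let $E^+,E^-$ be their totals, and put $E=E^++E^-$. Counting the eligible members of $P_j$ gives
$$|u^{-1}(j)|=q_j(u)+E_j^+,\qquad |\ell^{-1}(j)|=q_j(\ell)-E_j^- . \tag{2}$$

We use three consequences.

* **(F1)** $E^+$ cannot increase when $u$ worsens, and $E^-$ cannot increase when $\ell$ improves. This follows by summing (2) over $j$.
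* **(F2)** An agent with $u(v)=\ell(v)$ occurs in no rejection and no open offer. Both entries equal $\bar m(v)$, so this follows from (1).
* **(F3)** If $E^+=0$, then $u$ is stable, and hence $u=\bar m$.

### 3.2 Online Setting

In each round, every agent applies to one arm or abstains. Arm $j$ accepts its best $c_j$ applicants, or all of them if there are fewer. This produces a matching $m_t$. An agent $v$ accepted by $j$ receives an independent reward in $[0,1]$ with mean $\mu_{v,j}$. These means determine her ranking, and any two of them differ by at least $\Delta$.

Agents share a clock and know $N$, $K$, the capacities and the horizon $T\ge2$. Each sees only her own acceptance and reward. They have private randomness, but no identifiers and no knowledge of the arms' rankings. In [18], by comparison, the rankings are known and the whole matching is public, while abstention is not used.

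We measure
$$U_T=\sum_{t\le T}\mathbb P(m_t\text{ is unstable}),\qquad \bar U_T=\sum_{t\le T}\mathbb P(m_t\ne\bar m).$$
The quantity $\bar U_T$ bounds $U_T$, as well as every agent's agent-optimal and agent-pessimal regret.

## 4 CENTRALIZED MARKET

We first consider a platform that knows the arms' rankings and faces agents who know their own preferences. In an *offer round* it sends offers and learns only how many were declined at each arm. For later use, we treat the more general task of finding $\mathrm{Sol}_W(b)$.

Let $n=|W|\ge1$. For each arm $j$, form a list of $n+c_j$ entries in the order of its ranking. The list contains the members of $W$ and $c_j$ *fixed* entries, namely the best $c_j$ agents of $P_j(b)\setminus W$. If there are too few such agents, the missing fixed entries are dummies placed at the end.

Given $x\in\{0,\dots,n\}^K$, arm $j$ makes offers to the members among its first $c_j+x_j$ entries. Each member takes her favorite offer, or $\bot$ if she has none. This gives a profile $b^x$, equal to $b$ outside $W$. Let $F_j(x)$ be the number of members who decline an offer from $j$. One more offer causes at most one more decline, so
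$$\text{raising one coordinate of $x$ by 1 changes $F(x)$ by zero or by a standard basis vector.} \tag{3}$$
In particular, $F$ is a monotone self-map of $\{0,\dots,n\}^K$ and has a greatest fixed point $x^*$.

**Lemma 4.1.** *$b^{x^*}=\mathrm{Sol}_W(b)$.*

*Proof.* Let $b'$ equal $b$ outside $W$. Call an entry of list $j$ *active* under $b'$ if it is fixed or belongs to $P_j(b')$. A member is eligible at $j$ exactly when fewer than $c_j$ active entries precede her.

Under $b^x$, a member with an offer from $j$ is active exactly when she takes it. So if $F(x)=x$, exactly $c_j$ of the first $c_j+x_j$ entries are active. Members without an offer from $j$ are then ineligible there, and members who take $j$ are eligible. Thus $\Phi(b^x)=b^x$ on $W$, which gives $b^{x^*}\preceq\mathrm{Sol}_W(b)$.

Conversely, let $b'=\mathrm{Sol}_W(b)$, and let $c_j+x_j$ be the position of the $c_j$-th active entry of list $j$ under $b'$. The offers under $x$ go exactly to the eligible members, so $b^x=b'$. The members who decline $j$ are the $x_j$ inactive entries before that position. Hence $F(x)=x$. It follows that $x\le x^*$ and $b'\preceq b^{x^*}$. □

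We use the following result.

**Theorem A** (Haslebacher et al. [12]). *Suppose $g:[0,1]^K\to[0,1]^K$ satisfies $\|g(x)-g(y)\|_1\le(1-\gamma)\|x-y\|_1$. A point with $\|g(x)-x\|_1\le\varepsilon$ can be found deterministically with $O(K^2(\log\frac1\varepsilon+\log\frac1\gamma))$ evaluations of $g$.*

**Lemma 4.2.** *The point $x^*$ can be found deterministically with $O(K^3(K\log K+\log n))$ evaluations of $F$.*

*Proof.* For $S\subseteq[K]$, let $d_S(x)=\sum_{j\in S}(x_j-F_j(x))$. By (3), raising a coordinate in $S$ cannot decrease $d_S$. Raising a coordinate outside $S$ by 1 decreases $d_S$ by 0 or 1. We claim that for nonempty $S$ and every grid point $z$,
$$z_j>x_j^*\ \ (j\in S),\quad z_j=x_j^*\ \ (j\notin S)\quad\Longrightarrow\quad d_S(z)\ge1. \tag{4}$$

To see this, start at $(n,\dots,n)$ and repeatedly decrease by 1 a coordinate with $F_j(x)<x_j$. The inequalities $x^*\le F(x)\le x$ are preserved, so the process ends at $x^*$. Let $y$ be the point from which a coordinate in $S$ is decreased for the last time. Then $d_S(y)\ge1$. Also $y\le z$ on $S$ and $y\ge z$ outside $S$. Hence $d_S(z)\ge d_S(y)$, proving (4).

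Extend $F$ to $[0,n]^K$ by $\tilde F(x)=\mathbb E\,F(\lfloor x+\omega\mathbf 1\rfloor)$, where the scalar $\omega$ is uniform on $[0,1)$. One value of $\tilde F$ needs at most $K+1$ values of $F$. Using the same $\omega$ at two points shows that $\tilde F$ is monotone and $\ell_1$-nonexpansive. Put
$$\gamma=\frac{(4K)^{-K}}{2n},\qquad G(x)=(1-\gamma)\tilde F(x)+\gamma n\mathbf 1 .$$
Then $G$ is a monotone contraction of $[0,n]^K$ with $G(x^*)\ge x^*$. Its fixed point $\xi$ therefore satisfies $\theta:=\xi-x^*\ge0$.

We show that every $\theta_j$ is below $1/4$. Suppose not. Consider the $K$ disjoint intervals $[\tau/(4K),\tau)$ with $\tau=\frac14(4K)^{-i}$ and $0\le i<K$. The largest coordinate of $\theta$ lies in none of them, so one of them contains no coordinate. Fix its $\tau$, and let $S=\{j:\theta_j\ge\tau\}$, which is nonempty.

Let $z=\lfloor\xi+\omega\mathbf1\rfloor$, and let $z'$ equal $z$ on $S$ and $x^*$ elsewhere. Always $d_S(z')\ge d_S(x^*)=0$. When $\omega\ge1-\tau$, (4) gives $d_S(z')\ge1$. Therefore
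$$\mathbb E\,d_S(z)\ \ge\ \tau-\mathbb E\|z-z'\|_1\ =\ \tau-\sum_{j\notin S}\theta_j\ \ge\ \tfrac34\tau .$$
On the other hand, $G(\xi)=\xi$ and $\tau\ge K(4K)^{-K}$ give
$$\mathbb E\,d_S(z)=\sum_{j\in S}\bigl(\xi_j-\tilde F_j(\xi)\bigr)\le\gamma Kn\le\tfrac12\tau ,$$
a contradiction.

Apply Theorem A to $g(x)=G(nx)/n$ with $\varepsilon=\gamma/(4n)$. After scaling back, its output is within $n\varepsilon/\gamma=1/4$ of $\xi$. Rounding to the nearest integers gives $x^*$. □

Taking $W$ to be the set of all agents proves the centralized result.

**Theorem 4.3.** *For arbitrary capacities, the platform reaches $\bar m$ in $O(K^3(K\log K+\log N))$ offer rounds.*

Fan and Kim [7, Theorem 1] obtain the conclusion of Theorem A with $\mathrm{poly}(K,\log\frac1\varepsilon)$ evaluations and bit operations. Substituting their algorithm makes all local computation in this paper polynomial, at the price of a larger polynomial number of rounds. It also computes $\bar m$ in parallel time $\mathrm{poly}(K,\log N)$ on $NK$ processors, since evaluating $F$ only requires taking maxima and sums.

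## 5 DECENTRALIZED CASE

We now remove the platform and work in the model of Section 3.2.

### 5.1 Algorithm

Each agent stores her own entries of an upper profile $u$ and a lower profile $\ell$. In each epoch the agents form at most $K$ *teams*. Each team simulates the platform of Section 4 for its own members.

**Algorithm 1: Matching with known own preferences**

1. Build the ladders described below. Set $u(v)$ to $v$'s first choice and $\ell(v)=\bot$.
2. For each of $L+1$ epochs, form teams from $(u,\ell)$ by Lemma 5.5. Then repeat the following two steps $12K^2$ times.
   * *Team step.* Make $K$ passes over the teams. On the turn of team $W$, set $u\leftarrow\mathrm{Sol}_W(u)$ and $\ell\leftarrow\mathrm{Sol}_W(\ell)$.
   * *Proposal step.* For each arm $j$, let $P_j(u)$ apply in one round and $P_j(\ell)$ in another. Every agent ineligible at $u(v)$ makes one move, and $\ell\leftarrow\Phi(\ell)$.
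3. Agent $v$ outputs $u(v)$.

When $P_j(b)$ applies to $j$, exactly its eligible members are accepted. The proposal step therefore needs only individual feedback.

**Algorithm 2: Learning**

1. Let $h=\lceil 2\Delta^{-2}\ln(2NKT)\rceil$. For $\lceil16\rho h\rceil$ rounds, choose each arm with probability $1/(2\rho)$ and otherwise abstain. Rank the arms by the averages of their first $h$ rewards.
2. Run Algorithm 1 independently $\lceil4\ln T\rceil$ times with this ranking.
3. Apply to the most frequent output in all remaining rounds.

### 5.2 Analysis

**Theorem 5.1.** *There is an absolute constant $d$ such that, in every market, Algorithm 1 ends within $\Lambda=(\rho L)^d$ rounds and outputs $\bar m$ with probability at least $9/10$. If each agent knows her own rank at each arm, the algorithm can be made deterministic and always correct.*

**Theorem 5.2.** *Algorithm 2 satisfies*
$$\bar U_T=O\!\left(\frac{\rho\log(NT)}{\Delta^2}+\Lambda\log T\right).$$
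*If agents know their own ranks, one deterministic run suffices and $\Lambda\log T$ becomes $\Lambda$.*

Call a procedure *cheap* if it follows a fixed timetable whose length is bounded by a fixed polynomial in $\rho$ and $L$. A procedure that finishes early waits until its scheduled end. Sets of agents are stored in distributed form: each agent knows only whether she belongs to the set.

**Ladders.** The best $c_j$ agents of arm $j$ are its *anchors*, denoted $Z_j$. They identify themselves in one round in which everyone applies to $j$. A *rung* is a subset of $Z_j$. To *play* a rung of size $s$, the anchors outside it apply to $j$ and those inside it abstain. This leaves exactly $s$ seats for non-anchors.

The *ladder* of arm $j$ contains the empty rung. For each $i\ge0$ with $2^i\le c_j$, it also contains $\lceil3\ln(10KL)\rceil$ random rungs, which each anchor joins independently with probability $2^i/c_j$.

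Such a rung has size in $[2^{i-1},3\cdot2^{i-1}]$ with probability at least $1/e$. For $i=0$, the probability is $(1-1/c_j)^{c_j-1}$. For $i\ge1$, Chebyshev's inequality bounds the failure probability by $2^i/(2^{i-1}+1)^2\le1/2$. There are at most $KL$ pairs $(i,j)$. So with probability at least $9/10$, each pair has a rung of such a size, and then
$$\text{for every arm $j$ and every $x\ge1$, some rung has size in }\bigl[\tfrac16\min\{x,c_j\},\,x\bigr]. \tag{5}$$
In particular, there is a rung of size 1. If ranks are known, taking the best $2^i$ agents as a rung gives (5) deterministically.

We assume (5) from now on. The agents do not initially know the sizes of the rungs.

**Lemma 5.3 (Alerts).** *Fix an arm $j$, an audience $A$ disjoint from $Z_j$, and a set of speakers disjoint from $A$. There is a cheap procedure with the following properties. If some speaker outranks all of $A$ at $j$, all of $A$ is alerted. If no speaker outranks any member of $A$, nobody is alerted.*

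*Proof.* Call an agent *informed* if she is a speaker or has been alerted. A test at a rung takes two rounds. In both rounds, uninformed anchors play the rung and uninformed members of $A$ apply. Informed agents abstain in the first round and apply in the second. A member of $A$ is alerted if she is first accepted and then rejected. A *sweep* tests every rung once.

If no speaker outranks any member of $A$, each member has the same applicants above her in both rounds. So there is no first alert.

Suppose some speaker outranks all of $A$, and let $w$ be the best member of $A$. If some speaker is an anchor, consider the empty rung. Otherwise consider a rung of size 1. In either case, at most $c_j-1$ applicants outrank $w$ in the first round, and at least $c_j$ do in the second. Thus $w$ is alerted in the first sweep.

Suppose the best $m\ge1$ members of $A$ are informed at the start of a sweep. Take a rung of size $s\in[\frac16\min\{m,c_j\},m]$. An uninformed agent among the next $s$ members has at most $(c_j-s)+(s-1)$ applicants above her in the first round. She has at least $c_j-s+m\ge c_j$ above her in the second. So the informed prefix grows by at least $s$, or becomes all of $A$. Hence $O(L+\rho)$ sweeps suffice. □

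A set $W$ *can vote* if there is a cheap procedure in which each member starts with a bit and ends knowing the OR of all members' bits. The next lemma obtains exact counts from this weak operation.

**Lemma 5.4 (Simulating the platform).** *Suppose $W$ can vote, and each member is a non-anchor of some arm. Let $S\subseteq W$, and let $j$ and $k$ be known to all members. Then $W$ can cheaply do the following:*

*(a) compute $|S\setminus Z_j|$ and mark the best $k$ agents of $S\setminus Z_j$ at arm $j$;*

*(b) compute $|S|$ and mark some $k$ agents of $S$;*

*(c) replace a stored profile $b$ by $\mathrm{Sol}_W(b)$.*

*Proof.* Agents outside $W$ cannot follow its computation, so we give them a fixed schedule of *frames*. A frame has one round for each rung of each arm, in which that rung is played. For (c), it also has one round for each arm $j$, in which $P_j(b)\setminus W$ applies to $j$. The frame ends with a vote of $W$. Members use whichever round they need and ignore the outcomes of the others. All their common decisions depend only on vote results, so they stay synchronized.

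(a) We may assume $S\subseteq W':=W\setminus Z_j$. To *try* $S$ on a rung of size $s$, let $S$ apply while the rung is played. Its best $\min\{s,|S|\}$ agents are accepted. Votes reveal whether anyone was accepted and whether anyone was rejected.

Try $W'$ on every rung, and keep the rungs at which both events occur. These are the rungs with $0<s<|W'|$. Their accepted sets are nested, so votes can sort them by size.

To count $S$, find the largest kept rung at which some member of $S$ is rejected. Delete the accepted members, add the rung's size to a running total, and repeat. If there is no such rung, then $|S|\le1$ and one vote finishes the count. By (5), each step deletes at least $\frac16\min\{|S|-1,c_j\}$ agents, so there are $O(L+\rho)$ steps.

This count uses only the sizes of rungs strictly smaller than $|S|$. The sizes of the kept rungs can therefore be learned first, in increasing order, by counting their accepted sets.

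To mark the best $k<|S|$ agents, repeatedly try the unmarked part of $S$ on the largest kept rung whose size does not exceed the number still to be marked. Mark those accepted. Again (5) gives $O(L+\rho)$ steps. If $k\ge|S|$, mark everyone.

(b) Classify members by the first arm of which they are not anchors, and apply (a) to each class.

(c) The members compute $n=|W|$ and all run the algorithm of Lemma 4.2. It suffices to show that, for a given $x$, each member can learn her offers. The members then choose privately and obtain each $F_j(x)$ by (b). Their choices at $x^*$ give $\mathrm{Sol}_W(b)$, by Lemma 4.1.

Let $w_1,\dots,w_n$ be the members in the order of arm $j$. Members in $Z_j$ always have an offer. For any other position $p$, part (a) marks $\{w_1,\dots,w_{p-1}\}$ and singles out $w_p$. Let $\beta_p$ be the number of agents of $P_j(b)\setminus W$ above $w_p$, capped at $c_j$. Then $w_p$ has an offer exactly when
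$$p+\beta_p\le c_j+x_j. \tag{6}$$

If $p\le x_j$, this holds. Otherwise use (b) to select $p-1-x_j$ of the members above $w_p$. Let them and $w_p$ apply in the round in which $P_j(b)\setminus W$ applies. Then $w_p$ is accepted exactly when $p-1-x_j+\beta_p<c_j$, which is (6). She announces the result by a vote.

The members with offers form a prefix. Binary search finds its length, and (a) marks it. □

The next lemma shows that almost all undecided agents belong to groups that can vote.

**Lemma 5.5 (Teams).** *Given an upper profile $u$ and a lower profile $\ell$, the agents can cheaply form disjoint teams, with distinct labels in $[K]$, such that:*

*(a) each team satisfies the hypotheses of Lemma 5.4;*

*(b) the teams have an order in which, under any profile, the eligibility of a team's members does not depend on the entries of later teams;*

*(c) at most $3KE$ agents with $u(v)\ne\ell(v)$ belong to no team.*

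*Proof.* Call $v$ *waiting* if she is ineligible at $u(v)$ under $\ell$. She learns this when $P_{u(v)}(\ell)$ applies. A waiting agent has $u(v)\ne\ell(v)$ and is not an anchor of $u(v)$.

Form a directed multigraph $H$ on $[K]\cup\{\bot\}$, with one edge $u(v)\to\ell(v)$ for each waiting agent. A *cell* is a nonempty set consisting of all agents whose edges lie inside one strongly connected component of $H$. The teams will be obtained by merging cells.

*Few undecided agents lie outside the cells.* First include an edge $u(v)\to\ell(v)$ for every agent. Since $q_j(u)\le q_j(\ell)$, (2) shows that the out-degree of $j$ exceeds its in-degree by at most $E_j^++E_j^-$. The vertex $\bot$ has no outgoing edge. So the positive excesses sum to at most $E$.

Deleting loops does not change this sum. A non-waiting agent with $u(v)\ne\ell(v)$ has an open offer at $u(v)$. Hence at most $E$ further edges are deleted to obtain $H$, whose positive excesses therefore sum to at most $2E$.

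Remove directed cycles from $H$ until none remains. The remaining edges split into at most $2E$ paths, each with at most $K$ edges. Every edge on a cycle belongs to a cell. Thus at most $E+2KE\le3KE$ agents with $u(v)\neq\ell(v)$ lie outside the cells, which gives (c).

*Cells can identify themselves and vote.* Suppose $\ell(v)=j$, and $w$ is waiting with $u(w)=j$. Under $\ell$, agent $v$ is eligible at $j$ and $w$ is not. So $v$ outranks $w$ at $j$. By Lemma 5.3, any edge entering $j$ can therefore alert all edges leaving $j$.

A *flood* starts with a set of marked edges and makes $K$ passes over the arms. At arm $j$, the marked incoming edges speak, and the outgoing edges become marked if alerted. The flood marks exactly the edges reachable from the initial set.

For each arm $k$, flood from the edges leaving $k$. A waiting agent $v$ lies in a cell exactly when $\ell(v)\ne\bot$ and the flood from $\ell(v)$ reaches her. Repeat these floods using only the edges in cells. Each cell member then learns the arms of her component and takes the least one as her label. A flood restricted to one cell implements a vote. So each cell can use Lemma 5.4 in a time slot reserved for its label.

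*Merging cells.* For distinct cells, write $Q\Rightarrow Q'$ if, at some arm $j$, a member of $Q$ outranks a member of $Q'\setminus Z_j$. Define the teams as the unions of cells in the strongly connected components of this relation. Order the teams topologically. An anchor of $j$ is always eligible there, and a non-anchor's eligibility depends only on the agents who outrank her. This proves (b).

For each arm $j$, each cell $Q'$ uses Lemma 5.4(a) to single out the worst agent of $Q'\setminus Z_j$, if there is one. With her as the sole audience, Lemma 5.3 detects whether any speaker outranks her. Doing this for all $j$ and then voting tells $Q'$ whether some speaking cell $Q$ has $Q\Rightarrow Q'$. Hence $K$ passes over the cell labels implement a flood along $\Rightarrow$.

Flood from each cell in turn, so that each cell learns which cells can reach it. Then let each cell flood this $K$-bit set, one bit at a time. Two cells belong to the same team exactly when each occurs in the other's set. So all members learn their team and label it by its least cell label. A flood restricted to one team implements a vote, which proves (a). □

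The alerts in this proof depend only on the arms' rankings and on the profiles from which the teams were formed. Agents keep those entries, so teams can continue to vote while $u$ and $\ell$ change.

*Proof of Theorem 5.1.* Assume (5). By Lemma 3.1, $u$ stays upper and only worsens, while $\ell$ stays lower and only improves. We show that each epoch halves $E$.

Let $E_0$ be the value of $E$ at the start of an epoch. Call an agent a *stray* if she then has $u(v)\ne\ell(v)$ and belongs to no team. There are at most $3KE_0$ strays.

Consider a team step. In the order of Lemma 5.5(b), the entries computed by a team depend only on earlier teams and on agents outside all teams. By induction, the first $i$ teams have their final entries after pass $i$. So after $K$ passes, $\Phi(u)=u$ and $\Phi(\ell)=\ell$ on all teams. Together with (F2), this shows that every remaining rejection and open offer belongs to a stray.

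The following proposal step removes each of these pairs permanently. For a rejection, $u(v)$ moves past the arm. For an open offer, $\ell(v)$ becomes at least as good as the arm.

There are at most $3K^2E_0$ pairs of a stray and an arm. Hence at least one of the $12K^2$ proposal steps starts with $E^+\le E_0/4$. Likewise, at least one starts with $E^-\le E_0/4$. By (F1), the epoch ends with $E\le E_0/2$.

Initially $E\le N+NK\le2^L$. After $L+1$ epochs we have $E=0$, and (F3) gives $u=\bar m$.

The procedures above are nested to constant depth, and each makes $\mathrm{poly}(\rho,L)$ calls to the others. This gives the bound $\Lambda$. If (5) fails, agents still stop at the scheduled time. □

*Proof of Theorem 5.2.* In an exploration round, the expected number of other applicants to arm $j$ is at most $N/(2\rho)\le c_j/2$. By Markov's inequality, an applicant is accepted with probability at least $1/2$. So each agent samples each arm with probability at least $1/(4\rho)$, independently across rounds.

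By the Chernoff bound, a given agent obtains fewer than $h$ samples of a given arm with probability at most $e^{-9h/8}\le1/(NKT)$. By Hoeffding's inequality, the average of $h$ samples errs by $\Delta/2$ or more with probability at most $2e^{-h\Delta^2/2}\le1/(NKT)$. Thus all estimated rankings are correct except with probability $2/T$.

Given correct rankings, Theorem 5.1 and Hoeffding's inequality show that more than half of the runs output $\bar m$, except with probability at most $e^{-2(0.4)^2\cdot4\ln T}\le1/T$. In that case every later round produces $\bar m$. Therefore
$$\bar U_T\le\lceil16\rho h\rceil+\Lambda\lceil4\ln T\rceil+3 .$$
With known ranks, a single deterministic run replaces the repeated runs. □

## 6 LOWER BOUNDS

### 6.1 Dependence on the Market Size

**Theorem 6.1.** *Consider three arms of capacity $c\ge4$ and $N=2c+1$ agents who know their own preferences. In some such market, round $t<c$ of DA leaves at least $c-t$ agents away from the arm they have in every stable matching. Moreover, every decentralized algorithm has $U_T=\Omega(\min\{T,\log N\})$ in some such market.*

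*Proof.* Take a set $X$ of $c-1$ agents with ranking $1\succ2\succ3$, a set $Y$ of $c$ agents with ranking $2\succ1\succ3$, and two special agents. Arms 1 and 3 rank the special agents first, then $Y$, then $X$. Arm 2 ranks $X$ first, then $Y$, then the special agents. The special agents' favorite is arm 3 in market A and arm 1 in market B. They receive their favorite in every stable matching.

In a stable matching of A, arm 1 or arm 2 has a vacancy. A vacancy at arm 2 would force all of $Y$ to be there, filling it. So arm 1 has a vacancy, and all of $X$ is at arm 1.

In a stable matching of B, some agent is at neither arm 1 nor arm 2. She is not in $X$, since arm 2 would accept her. So she is in $Y$. Stability then excludes $X$ from arm 1, and all of $X$ is at arm 2.

In market B, DA starts with $X$ at arm 1 and makes at most one rejection per round. This proves the first claim.

For the second claim, run an algorithm on A and B with the same randomness. Let $D_t$ be the set of agents whose inputs or histories differ before round $t$, so $|D_1|=2$. Agents outside $D_t$ act identically in both runs.

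Suppose an arm has $\alpha$ applicants from $D_t$ in one run and $\beta$ in the other. Among its remaining applicants, the two accepted prefixes differ in length by at most $\max\{\alpha,\beta\}$. Summing over arms gives $|D_{t+1}|\le3|D_t|$.

While $2\cdot3^{t-1}<c-1$, some member of $X$ acts identically in both runs. In each such round, at least one run is unstable. □

### 6.2 Dependence on the Capacities and the Gap

Part (a) below is a standard change of measure in the style of [17]. It shows that the term $\rho\log T/\Delta^2$ in Theorem 5.2 has the optimal order. Part (b) explains why Algorithm 2 is given $\Delta$.

**Theorem 6.2.** *(a) Fix any capacities with $\sum_jc_j=N$, and let $\Delta\le1/(2K)$. Every algorithm, even a centralized one, satisfies*
$$U_T\ge\min\left\{\frac{\sqrt T}{4},\ \frac{\rho\ln T}{88\Delta^2}\right\}$$
*in some market with gap at least $\Delta$.*

*(b) No decentralized algorithm that is not given the gap satisfies $U_T\le\mathrm{poly}(\log(NT),1/\Delta)$ in all markets with two arms of equal capacity.*

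*Proof.* Let arm 1 have the smallest capacity $c$. Give $c_j$ agents the *home* arm $j$. All arms use one ranking: first $c-1$ agents with home 1, then the $N-c$ *middle* agents with other homes, and finally the last agent with home 1.

Agents with home 1 receive the deterministic reward $(K-j+1)/K$ from arm $j$. A middle agent receives $1/2$ at home and a Bernoulli reward with mean $1/2-\Delta$ at arm 1. Her other arms, if any, give the deterministic rewards $1/2-2\Delta,\,1/2-3\Delta,\dots$. Call this market $\nu_0$. For a middle agent $v$, obtain $\nu_v$ by raising her mean at arm 1 to $1/2+\Delta$.

The common ranking makes each stable matching unique. In $\nu_0$ everyone is at home, while in $\nu_v$ agent $v$ is at arm 1.

Let $n_v$ be $v$'s expected number of samples of arm 1 under $\nu_0$. The divergence between the two Bernoulli laws is at most $4\Delta^2/(1/4-\Delta^2)\le22\Delta^2$. Apply the chain rule and the Bretagnolle–Huber inequality $\mathbb P(A)+\mathbb Q(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ [14] to each round. This gives
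$$U_T(\nu_0)+U_T(\nu_v)\ge\tfrac T2\,e^{-22\Delta^2n_v}. \tag{7}$$

(a) Here $\rho=N/c$ and $c\le N/2$. In $\nu_0$, middle agents sample arm 1 only in unstable rounds. So some $v$ has $n_v\le cU_T(\nu_0)/(N-c)\le2U_T(\nu_0)/\rho$.

Let $U$ be the larger term on the left of (7). Then $4U\ge Te^{-44\Delta^2U/\rho}$. If $U<\sqrt T/4$, this forces $U\ge\rho\ln T/(88\Delta^2)$.

(b) Take $K=2$ and $T=N=2c$. Let $B$ be the maximum of 1 and the value of $U_T(\nu_0)$ at $\Delta=1/4$.

The first $c-1$ agents are accepted wherever they apply, and their rewards do not depend on $\Delta$. Their joint behavior therefore has the same law for every $\Delta$. In expectation, there are at most $B$ rounds in which they are not all at arm 1. In every other round, only one seat there remains.

Hence $\sum_vn_v\le T+cB$ for every $\Delta$. Some middle agent thus has $n_v\le2+B\le3B$. Choose $\Delta=1/(9\sqrt B)$. By (7), one of the two markets has $U_T\ge N/(4e)$.

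The proposed guarantee would make $B$, and therefore $1/\Delta$, polylogarithmic in $N$. It would then give $N/(4e)\le\mathrm{polylog}\,N$, which is false for large $N$. □

## 7 CONCLUSIONS

### 7.1 Contributions

Measured by the number of unstable rounds, the capacity question of [18] has the following answer. The ratio $N/c_{\min}$ must be paid for, but the absolute size of the market costs only polylogarithmic factors. With $K$ arms of equal capacity, agents who know their own preferences reach the exact agent-optimal stable matching in $\mathrm{poly}(K,\log N)$ rounds from individual feedback, whereas DA can need $\Omega(N)$.

The exponent $d$ is large, and we have not optimized it. The protocol also assumes that agents cooperate and may abstain. We leave open whether it can be made incentive compatible, and whether $\rho$ can be replaced by $K$ when preferences are known.

### 7.2 Why Capacities Matter

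Splitting each arm into unit seats preserves the stable matchings but hides the structure used here. The seats of an arm share one ranking, so stability is a fixed-point problem in $K$ dimensions however many seats there are. They also share one pool of applicants, so $s$ agents can displace $s$ others in a single round. The first fact keeps the search short, and the second lets the agents carry it out themselves.
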